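# The approximability of maximum feasible subsystems of disequalities and strict inequalities in bipolar variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of satisfying as many linear disequalities $a\cdot x\neq b$ as possible when the variables take their values in $\{0,1\}$ or in $\{-1,1\}$. Amaldi and Kann showed that it can be approximated within 2. We give a deterministic polynomial-time algorithm with performance ratio $8/5$, for arbitrary rational coefficients and any number of variables per relation. By a theorem of Håstad, this ratio is optimal unless P = NP. The same holds for coefficients in $GF(q)$, where $q\geq5$ is prime.

We then consider homogeneous strict inequalities in $\{-1,1\}$-valued variables. Here our algorithm lowers the known ratio from 4 to $16/5$. We also prove that the ratio 2, which is trivial for homogeneous nonstrict inequalities, cannot be reached unless P = NP. For some $\delta>0$, it is NP-hard to satisfy more than a fraction $1/2-\delta$ of a homogeneous strict system, even when the whole system is feasible.

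## 1. Introduction

Given $p$ linear relations of a type $\mathcal R\in\{=,\geq,>,\neq\}$ in $n$ variables, the problem Bip Max FLS$^{\mathcal R}$ asks for a *bipolar* vector $x\in\{-1,1\}^n$ that satisfies the largest number of them. In Bin Max FLS$^{\mathcal R}$ the vector is taken from $\{0,1\}^n$.

Amaldi and Kann [1] showed that most of these problems admit no constant performance ratio unless P = NP. Their Propositions 15 and 16 give three exceptions. Disequalities can be approximated within 2, homogeneous Bip Max FLS$^{\geq}$ within 2, and homogeneous Bip Max FLS$^{>}$ within 4. The first and the last of these constants have a common cause: a linear form may vanish on half of the hypercube. We ask how much of this loss is unavoidable.

Geometrically, the disequality problem asks for a vertex of the hypercube that avoids as many given hyperplanes as possible. In binary variables it contains Max Cut ($x_i-x_j\neq0$), Max Sat ($x_1+\dots+x_k\neq0$), Max NAE-Sat ($x_1+\dots+x_k-kx_{k+1}\neq0$), the Not-Two predicate ($x_1+x_2+x_3\neq2$), and all their mixtures. Håstad's results [13, 14] show that Not-Two alone is NP-hard to approximate within any constant below $8/5$. Zwick [21] obtained the ratio $8/5$ for *satisfiable* instances with at most three variables per constraint. We know of no earlier ratio below 2 for general systems of disequalities.

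A mixture of constraints can be harder than each of its components. For instance, Max 3Sat can be approximated within $8/7$ [15], and long clauses on their own are easier still. Yet Brakensiek, Huang, Potechin and Zwick proved, under the Unique Games Conjecture, that this ratio is NP-hard to attain for Max NAE-Sat [5] and for Max Sat [6]. Under the same conjecture, Raghavendra's theorem [19] identifies an optimal relaxation for every constraint problem of bounded arity, but it does not give the value of the ratio.

We show that for disequalities no mixture is harder than Not-Two, whatever the coefficients and the lengths of the relations. The algorithm rounds a semidefinite relaxation, following Goemans and Williamson [10], and belongs to the RPR$^2$ family of Feige and Langberg [9]. A known obstacle in analysing such algorithms is that their fourth moments are hard to control [5]. We take a sine as the rounding function, so that all moments have closed forms and the analysis can be checked by hand.

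For inequalities in real variables, the ratio 2 of [1] is optimal unless P = NP [12]. Homogeneous inequalities in bipolar variables have been studied as balanced threshold predicates [7]. Potechin [18] constructed such a predicate for which, under the Unique Games Conjecture, the ratio 2 cannot be improved. When no left-hand side can vanish, however, one of $x$ and $-x$ satisfies at least half of the system, so the hardness cannot exceed 2. We prove that ties push it strictly beyond 2, assuming only P $\neq$ NP.

Section 2 recalls the two hardness theorems that we use. Section 3 determines the optimal ratio for disequalities (Theorem 8). Section 4 treats homogeneous strict inequalities (Corollary 9 and Theorem 11). Section 5 collects the bounds and lists some open questions.

## 2. Definitions and known hardness results

Coefficients are rational unless stated otherwise. A relation may be repeated, and it then counts with its multiplicity. We write $opt$ for the largest number of relations that can be satisfied simultaneously.

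**Definition 1.** A problem *can be approximated within* $c$ if a deterministic polynomial-time algorithm always returns a solution of value at least $opt/c$.

**Theorem 1** (Håstad [13]). *For every $\varepsilon>0$, given equations $x_ix_jx_k=\pm1$ in bipolar variables, it is NP-hard to distinguish whether at least a fraction $1-\varepsilon$ or at most a fraction $1/2+\varepsilon$ of them can be satisfied.*

**Definition 2.** An instance of Label Cover with parameters $R$ and $d$ consists of a bipartite graph $(V,W,E)$ in which every $v\in V$ has $d$ neighbours, and a map $\pi_{vw}:[R]\to[R]$ for every edge, where $[R]=\{1,\dots,R\}$. A labelling $\ell:V\cup W\to[R]$ *satisfies* the edge $vw$ if $\pi_{vw}(\ell(v))=\ell(w)$.

**Theorem 2** (Arora et al. [2] and Raz [20]). *For every $\varepsilon>0$ there are $R$ and $d$ for which it is NP-hard to distinguish* yes-instances *of Label Cover, where some labelling satisfies all edges, from* no-instances*, where every labelling satisfies at most a fraction $\varepsilon$ of them.*

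## 3. Approximability of Max FLS$^{\neq}$ with two-valued variables

In this section the coefficients belong to a field $K$, which is either $\mathbb Q$ or $GF(q)$ for a prime $q\geq5$. The substitution $x\mapsto2x-1$ makes the binary and bipolar problems equivalent, so we consider only the latter. We begin with the known lower bound.

**Proposition 3** (Håstad [13]). *Unless* P = NP, Bip Max FLS$^{\neq}$ *over $K$ cannot be approximated within any constant smaller than $8/5$.*

**Proof.** Replace each equation $x_ix_jx_k=c$ of Theorem 1 by the four relations $s_1x_i+s_2x_j+s_3x_k\neq1$ with $s\in\{-1,1\}^3$ and $s_1s_2s_3=c$. If the equation holds, each left-hand side is $3$ or $-1$, and all four relations hold. Otherwise the left-hand sides are $1,1,1,-3$, and exactly one relation holds. The two fractions of Theorem 1 thus become $1-3\varepsilon/4$ and $5/8+3\varepsilon/4$. □

### 3.1. Relaxation and rounding

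We may assume that the system is homogeneous. Indeed, we can replace $a\cdot x\neq b$ by $a\cdot x-bx_0\neq0$, using a single new variable $x_0$, and negate any solution that has $x_0=-1$. We discard relations $0\neq0$ and again call the variables $x_1,\dots,x_n$. The *arity* of a relation is its number of nonzero coefficients. A relation is *short* if its arity is at most 6, and *long* otherwise.

We use the standard relaxation with local distributions [19], applied to the short relations only. It has unit vectors $v_1,\dots,v_n\in\mathbb R^n$, with $\rho_{ij}=v_i\cdot v_j$. For every short relation $e$ it also has a probability distribution $\mu_e$ on the bipolar assignments $y$ to the variables of $e$, subject to
$$\mathbb E_{y\sim\mu_e}[y_iy_j]=\rho_{ij}\qquad\text{for all variables }i,j\text{ of }e.$$
Let $z_e$ be the $\mu_e$-probability that $e$ is satisfied, and put $z_e=1$ if $e$ is long. The objective is to maximize $\sum_ez_e$. The maximum is clearly at least $opt$.

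To round a feasible solution, draw a standard Gaussian vector $g\in\mathbb R^n$ and put
$$\theta_i=\sqrt{\ln3}\;g\cdot v_i,\qquad \xi_i=\tfrac34\sin\theta_i. \tag{1}$$
Given $\xi$, choose the $x_i\in\{-1,1\}$ independently with means $\xi_i$. Probabilities conditional on $\xi$ are denoted by $\Pr_\xi$.

Since the sine is odd, we may change the sign of any variable when analysing a relation, provided that we also change the signs of its coefficient and its vector. We write
$$B_i=\xi_i^2,\qquad F(\rho)=\tfrac3{16}\sinh(\rho\ln3).$$

**Lemma 4.** *The rounding has the following properties.*

(i) $\mathbb E[\xi_i\xi_j]=F(\rho_{ij})$. *The function $F$ is odd, $F(1)=1/4$, and $0.2\leq F'\leq0.35$ on $[-1,1]$.*

(ii) *The expectation of a product of $j$ of the $B_i$ is at most $0.25$, $0.102$, $0.047$, $0.027$ for $j=1,2,3,4$, respectively. Moreover, $\mathbb E[\xi_1\xi_2\xi_3\xi_4]\leq0.102$.*

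(iii) *For $\sigma\in\{-1,1\}^4$ let $Q(\sigma)=\sum_{i<j}\sigma_i\sigma_j\rho_{ij}$. Call $\sigma$ even or odd according as the product of its entries is $1$ or $-1$. Then*
$$\mathbb E[\xi_1\xi_2\xi_3\xi_4]=\frac9{512}\Big(\operatorname*{avg}_{\sigma\text{ even}}3^{-Q(\sigma)}-\operatorname*{avg}_{\sigma\text{ odd}}3^{-Q(\sigma)}\Big).$$

**Proof.** For real $c_i$, the Gaussian characteristic function gives
$$\mathbb E\cos\Big(\sum c_i\theta_i\Big)=3^{-\|\sum c_iv_i\|^2/2}. \tag{2}$$
Hence $\mathbb E[\sin\theta_i\sin\theta_j]=(3^{-1+\rho_{ij}}-3^{-1-\rho_{ij}})/2$, which is the formula in (i). The derivative of $F$ lies between $\frac3{16}\ln3=0.205\ldots$ and $\frac5{16}\ln3=0.343\ldots$.

Expanding powers of the sine and using (2), we obtain $\mathbb EB_i=1/4$ and
$$\mathbb EB_i^2=\frac{81}{256}\cdot\frac{3-4\cdot3^{-2}+3^{-8}}8<0.102,$$
$$\mathbb EB_i^3=\frac{729}{4096}\cdot\frac{10-15\cdot3^{-2}+6\cdot3^{-8}-3^{-18}}{32}<0.047.$$
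Also $\mathbb EB_i^4\leq\frac9{16}\mathbb EB_i^3<0.027$. Hölder's inequality now gives (ii).

Finally,
$$\prod_{i=1}^4\sin\theta_i=\frac1{16}\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4\cos(\sigma\cdot\theta),$$
and $\mathbb E\cos(\sigma\cdot\theta)=3^{-2-Q(\sigma)}$ by (2). This proves (iii). □

The next lemma refines the usual power series argument (see [17]) by keeping the cubic term.

**Lemma 5.** *For $k\leq6$ and real $c_1,\dots,c_k$,*
$$\mathbb E\Big(\sum_{i=1}^kc_i\xi_i\Big)^2\geq0.22\,\Big\|\sum_{i=1}^kc_iv_i\Big\|^2.$$

**Proof.** Put $s=\ln3$, $w=\sum c_iv_i$ and $T=\sum c_iv_i^{\otimes3}$. By Lemma 4(i), the left-hand side equals
$$\frac3{16}\sum_{j\text{ odd}}\frac{s^j}{j!}\Big\|\sum_ic_iv_i^{\otimes j}\Big\|^2\geq\frac3{16}\Big(s\|w\|^2+\frac{s^3}6\|T\|^2\Big).$$
Let $f_1,\dots,f_m$, with $m\leq6$, be an orthonormal basis of the span of $v_1,\dots,v_k$, and let
$$Y=\sum_{j=1}^m(w\otimes f_j\otimes f_j+f_j\otimes w\otimes f_j+f_j\otimes f_j\otimes w).$$
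Since the $v_i$ are unit vectors, $\langle T,Y\rangle=3\|w\|^2$. Also $\|Y\|^2=(3m+6)\|w\|^2\leq24\|w\|^2$. The Cauchy–Schwarz inequality gives $\|T\|^2\geq\frac38\|w\|^2$. The claim follows because $\frac3{16}(s+s^3/16)=0.2215\ldots$. □

### 3.2. The probability of violating a relation

Under a uniformly random assignment, a rational linear form with many terms rarely vanishes [8]. We need a bound of this kind that survives the correlations introduced by (1).

Fix a relation $a\cdot x\neq0$. For a set $I$ of its variables, let
$$S_I=\sum_{i\in I}a_ix_i,\qquad C_I(\xi)=\sum_{t\in K}\Pr\nolimits_\xi[S_I=t]^2.$$
If $I$ and $J$ are disjoint, then $S_I$ and $S_J$ are independent given $\xi$. The inequality of arithmetic and geometric means therefore gives
$$\Pr\nolimits_\xi[S_I+S_J=t]\leq\tfrac12\big(C_I(\xi)+C_J(\xi)\big)\qquad\text{for every }t\in K. \tag{3}$$
Call $I$ *uniform* if its coefficients are all equal up to sign, and *mixed* otherwise.

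**Lemma 6.** *The expectation of $C_I(\xi)$ is bounded as follows.*

| $I$ | mixed pair | mixed triple | uniform triple | uniform quadruple |
|---|---|---|---|---|
| $\mathbb EC_I\leq$ | 0.4005 | 0.3223 | 0.3932 | 0.3416 |

**Proof.** Let $x'$ be an independent copy of $x$ given $\xi$, and let $\eta_i=(x_i-x_i')/2$. Then $\eta_i$ is $0$ with probability $u_i=(1+B_i)/2$, and takes each of the values $\pm1$ with probability $w_i=(1-B_i)/4$. The quantity $C_I$ is the probability that $\sum_{i\in I}a_i\eta_i=0$. We list the solutions $\eta$ of this equation, none of which has support of size one. Below, $e_j$ denotes the $j$th elementary symmetric polynomial in $(B_i)_{i\in I}$.

For a mixed pair the only solution is $\eta=0$, so
$$C_I=u_1u_2=(1+e_1+e_2)/4.$$

A mixed triple has at most one pair $\pm\eta$ of solutions with support of size two, say $\{1,2\}$. It also has at most one pair with full support, since two such pairs would give $2a_i=0$ for some $i$. Thus
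$$\begin{aligned}C_I&\leq u_1u_2u_3+2w_1w_2u_3+2w_1w_2w_3\\&=(7+B_1+B_2+5B_3+7B_1B_2+3B_1B_3+3B_2B_3+5B_1B_2B_3)/32.\end{aligned}$$

For a uniform triple or quadruple we may take all coefficients equal to 1. Since $2$, $3$ and $4$ are nonzero in $K$, the solutions are the $\eta$ with equally many entries $1$ and $-1$. Summing their probabilities gives, respectively,
$$C_I=\frac{5+e_1+e_2+5e_3}{16},\qquad C_I=\frac{35+5e_1+3e_2+5e_3+35e_4}{128}.$$

All four polynomials have nonnegative coefficients. By Lemma 4(ii), their expectations are at most $1.602/4$, $10.311/32$, $6.291/16$ and $43.721/128$. □

We now associate a polynomial $U_e(\xi)$ with every relation $e$. If $e$ is short, $U_e(\xi)$ is the probability, given $\xi$, that $e$ is violated.

If $e$ is long, consider its seven variables of largest index. If they form a uniform set, split them into a triple $I$ and a quadruple $J$. Otherwise choose among them a mixed triple $I$ and any triple $J$ disjoint from $I$. In both cases put $U_e=(C_I+C_J)/2$. By (3), $U_e(\xi)$ bounds the probability of violating $e$, whatever values are given to the variables other than these seven.

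**Proposition 7.** *For every feasible solution of the relaxation and every relation $e$,*
$$\mathbb EU_e(\xi)\leq1-\tfrac58z_e.$$

**Proof.** Write $P=\mathbb EU_e$, $z=z_e$ and $\mu=\mu_e$. Any bound $P\leq3/8$ is sufficient. If $e$ is long, Lemma 6 gives $P\leq(0.3932+0.3416)/2<3/8$.

Suppose that $e$ is short, with variables $x_1,\dots,x_k$. Let $Z\subseteq\{-1,1\}^k$ be the set of violating assignments, which we may assume to be nonempty. It is a union of antipodal pairs, and no two of its points differ in exactly one coordinate. Consequently $k\geq2$, and $Z$ is a single pair if $k\leq3$.

If $k=4$, no two points of $Z$ are at distance 1 or 3, so $Z$ lies in one parity class. Such a class consists of four pairs and spans $K^4$. Hence $Z$ consists of at most three pairs. The following cases are therefore exhaustive.

*Case 1: $Z$ is a single pair.* After sign changes, $Z=\{\pm(1,\dots,1)\}$.

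If $k=2$, then $\rho_{12}=1-2z$, and Lemma 4(i) gives $F(\rho_{12})\leq-\frac14+0.7(1-z)$. Hence
$$P=\tfrac12(1+F(\rho_{12}))\leq\tfrac38+0.35(1-z).$$

If $k=3$, then $\sum_{i<j}(1-\rho_{ij})=4z$. Using $F(\rho)\leq\frac14-0.2(1-\rho)$, we get
$$P=\tfrac14\Big(1+\sum_{i<j}F(\rho_{ij})\Big)\leq\tfrac7{16}-0.2z.$$
Both bounds are at most $1-\frac58z$ for $0\leq z\leq1$.

If $k\geq4$, then $P\leq\Pr[x_1=x_2=x_3=x_4]\leq(1+6/4+0.102)/8<3/8$.

*Case 2: $k=4$ and $Z$ consists of two pairs.* After sign changes and renumbering, $Z=\{x:x_1=x_2,\ x_3=x_4\}$. Then $(1-\rho_{12})+(1-\rho_{34})\geq2z$, and
$$P=\tfrac14\big(1+F(\rho_{12})+F(\rho_{34})+\mathbb E[\xi_1\xi_2\xi_3\xi_4]\big)\leq0.4005-0.1z\leq1-\tfrac58z.$$

*Case 3: $k=4$ and $Z$ consists of three pairs.* This is the homogeneous form of Not-Two, where the bound can be attained. After sign changes, $Z$ is the set of vectors with two entries of each sign. Its indicator function is
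$$\tfrac18\Big(3-\sum_{i<j}x_ix_j+3x_1x_2x_3x_4\Big). \tag{4}$$
Let $r=\mu(Z)=1-z$ and $h=\mu(\{\pm(1,1,1,1)\})$. The even vectors have total mass $h+r$.

The function $y_1y_2+y_3y_4$ vanishes on odd vectors, equals 2 on the two constant vectors, and is at least $-2$ on $Z$. Thus $\rho_{12}+\rho_{34}\geq2h-2r$. By the mean value theorem and Lemma 4(i),
$$F(\rho_{12})+F(\rho_{34})=F(\rho_{12})-F(-\rho_{34})\geq0.4h-0.7r.$$
The same holds for the other two ways of pairing the indices, so
$$\sum_{i<j}F(\rho_{ij})\geq1.2h-2.1r. \tag{5}$$

For the quartic term we use Lemma 4(iii). The average of $Q$ over odd $\sigma$ is zero. By Jensen's inequality, the average of $3^{-Q}$ over odd $\sigma$ is at least 1. For even $\sigma$, write
$$Q(\sigma)=\tfrac12\,\mathbb E_{y\sim\mu}\big[(\sigma\cdot y)^2-4\big].$$
Every odd $y$ has $\sigma\cdot y=\pm2$ and contributes nothing. Hence $Q(\sigma)\geq-2(h+r)$, and by convexity $3^{-Q(\sigma)}\leq9^{h+r}\leq1+8(h+r)$. It follows that
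$$\mathbb E[\xi_1\xi_2\xi_3\xi_4]\leq\tfrac9{64}(h+r). \tag{6}$$
Combining (4)–(6),
$$8P\leq3-1.2h+2.1r+\tfrac{27}{64}(h+r)\leq3+5r=8-5z.$$

*Case 4: $k=5$ or $k=6$.* If $k=5$ and there is no uniform quadruple, the variables can be split into a mixed pair and a mixed triple. By (3) and Lemma 6, $P\leq(0.4005+0.3223)/2<3/8$. If $k=6$ and the variables form a mixed set, they can be split into two triples of which at least one is mixed. Then $P\leq(0.3223+0.3932)/2<3/8$.

Otherwise, after scaling, sign changes and renumbering, $a=(1,1,1,1,1,1)$ or $a=(1,1,1,1,c)$. In the latter case we may take $c\in\{2,4\}$, because $Z$ is nonempty. The elements $0,\pm2,\pm4$ of $K$ are distinct, so $c=4$ falls under Case 1. There remain
$$a=(1,1,1,1,1,1)\qquad\text{and}\qquad a=(1,1,1,1,2).$$
For both vectors, $a\cdot x$ is an even integer of absolute value at most 6. It vanishes in $K$ only if it vanishes in $\mathbb Z$, so we may compute over the integers.

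Let $I=\{1,2,3\}$ and let $J$ contain the other variables. Given $\xi$, let $f$ and $f'$ be the distributions of $S_I$ and $-S_J$. Both are supported on $\{\pm1,\pm3\}$, and
$$U_e=\langle f,f'\rangle=\tfrac12\big(C_I+C_J-\|f-f'\|^2\big).$$
Since $\sum_tt\,(f(t)-f'(t))=a\cdot\xi$ and $\sum_tt^2=20$, we have $\|f-f'\|^2\geq(a\cdot\xi)^2/20$. By Lemma 5,
$$\mathbb E(a\cdot\xi)^2\geq0.22\,\Big\|\sum a_iv_i\Big\|^2=0.22\,\mathbb E_{y\sim\mu}(a\cdot y)^2\geq0.88z.$$
Here $I$ is a uniform triple, and $J$ is a uniform triple or a mixed pair. Therefore
$$P\leq\tfrac12(0.3932+0.4005)-0.022z=0.37485+0.022(1-z)\leq1-\tfrac58z.\qquad\square$$

### 3.3. A deterministic algorithm

Roundings of semidefinite programs can often be derandomized by conditional expectations [16]. In our case this step is elementary, because the conditional expectations have closed forms.

**Theorem 8.** Bin Max FLS$^{\neq}$ *and* Bip Max FLS$^{\neq}$ *over $\mathbb Q$, or over $GF(q)$ for a prime $q\geq5$, can be approximated within $8/5$. Unless* P = NP, *they cannot be approximated within any smaller constant.*

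**Proof.** The lower bound is Proposition 3. The algorithm has three steps.

*Step 1: solve the relaxation.* Parametrize the feasible region by the $\rho_{ij}$ with $i<j$ and by the remaining nonconstant Fourier coefficients of the $\mu_e$. The region is bounded. It contains a ball of inverse polynomial radius around the point where the vectors are orthogonal and the distributions uniform. The ellipsoid method [11] therefore finds, in polynomial time, a feasible rational point with $\sum_ez_e\geq opt-0.01$. For $\Psi=\sum_eU_e$, Proposition 7 gives
$$\mathbb E\Psi(\xi)\leq p-\tfrac58opt+0.01.$$

*Step 2: fix $g$.* Each $U_e$ is a polynomial in at most seven of the $\xi_i$, of bounded degree and with bounded coefficients. Hence $\Psi$ is a sum of $O(p)$ terms $c\exp(\mathrm i\,t\cdot g)$ with $|c|,\|t\|=O(1)$. Given $g_1,\dots,g_j$, such a term has conditional expectation
$$c\exp\Big(\mathrm i\sum_{l\leq j}t_lg_l-\tfrac12\sum_{l>j}t_l^2\Big).$$
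The conditional expectation of $\Psi$ can thus be evaluated to any inverse polynomial accuracy. As a function of $g_j$, both it and its derivative are $O(p)$.

We fix $g_1,\dots,g_n$ in turn, searching each time a grid of mesh $1/(Lnp)$ in $[-Lnp,Lnp]$. For a large enough constant $L$, this finds a value that raises the conditional expectation by at most $0.01/n$. After rounding the numbers (1) to rationals, we have $\xi\in[-1,1]^n$ with
$$\Psi(\xi)\leq p-\tfrac58opt+0.03.$$

*Step 3: fix $x$.* We fix $x_1,\dots,x_n$ in this order, regarding the unfixed variables as independent with means $\xi_i$. A short relation is charged its conditional probability of being violated. A long relation is charged the constant $U_e(\xi)$ until only its last seven variables remain unfixed. From then on it is charged its conditional probability of being violated. By (3), this switch does not increase the charge.

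Every conditional probability that we need involves at most seven unfixed variables, so it can be computed exactly. At each step one of the two values of $x_i$ does not increase the total charge, and we choose that value.

The final charge is the number of violated relations. So the number $s$ of satisfied relations obeys $8s-5\,opt\geq-0.24$. The left-hand side is an integer, and hence $s\geq\frac58opt$. □

## 4. Approximability of homogeneous Bip Max FLS$^{>}$

Amaldi and Kann obtained the ratio 4 by first making many left-hand sides nonzero and then choosing between $x$ and $-x$. Theorem 8 improves the first step.

**Corollary 9.** *Homogeneous* Bip Max FLS$^{>}$ *can be approximated within $16/5$.*

**Proof.** Replacing every $>$ by $\neq$ does not decrease the optimum. Theorem 8 thus gives an $x$ on which at least $\frac58opt$ left-hand sides are nonzero. Each of them is positive at either $x$ or $-x$. □

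We now show that the ratio 2 is out of reach. For this we must construct systems in which ties occur for *every* assignment, and occur often enough to outweigh any imbalance between positive and negative left-hand sides.

**Definition 3.** A *test* consists of a system of homogeneous linear equations and a linear form $\varphi$, all with rational coefficients. If $x$ satisfies the equations, the *outcome* of the test on $x$ is $\varphi(x)$. Otherwise the outcome is undefined. The *null test* has no equations and $\varphi=0$.

The main step is to find tests whose outcome can deviate from zero in one direction only. We use long codes [4], decoded through small fixing sets as in [3]. From now on, $R$ and $d$ are the constants of Theorem 2 for $\varepsilon=1/18$.

**Lemma 10.** *There are a constant $\gamma>0$ and a polynomial-time transformation from Label Cover to lists of tests in bipolar variables, one of which is called $x_0$, with the following properties. Up to the names of their variables, the tests come from a fixed finite set.*

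(i) *For every $x$ with $x_0=1$, each defined outcome is $0$ or $1$, and at least half of the tests have outcome $0$.*

(ii) *For a yes-instance, there is an $x$ with $x_0=1$ on which all tests have outcome $0$.*

(iii) *For a no-instance and every $x$ with $x_0=1$, at least a fraction $\gamma$ of the tests have outcome $1$.*

**Proof.** Besides $x_0$, there is a variable $x_{w,y}$ for every $w\in V\cup W$ and $y\in\{-1,1\}^R$. For $v\in V$, let $x^v$ be the restriction of $x$ to $x_0$ and to the variables of $v$ and its neighbours. It has $D=1+(d+1)2^R$ coordinates. Let $\Omega_v$ be the set of bipolar vectors $u$ on these coordinates with $u_0=1$.

Let $\pi_{vv}$ be the identity. For $l\in[R]$ define $c^{v,l}\in\Omega_v$ by
$$c^{v,l}_{w,y}=y_{\pi_{vw}(l)},$$
and let $H_v\subseteq\mathbb Q^D$ be the span of these $R$ vectors.

A set $T\subseteq[R]$ *fixes* $w$ in $u$ if, for both $\sigma=1$ and $\sigma=-1$, we have $u_{w,y}=\sigma$ whenever $y$ is identically $\sigma$ on $T$. Any two sets that fix $w$ intersect, since otherwise some $y$ would be $1$ on the first and $-1$ on the second. Call $u\in\Omega_v$ *decodable* if there is a set $S\subseteq[R]$ with $|S|\leq3$ such that $\pi_{vw}(S)$ fixes $w$ in $u$ for every neighbour $w$ of $v$.

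*Claim. If $u,u'\in\Omega_v$ and $u'-tu\in H_v$ for some rational $t\notin\{0,1\}$, then $u$ is decodable.*

To prove the claim, write
$$h=\frac{u'-tu}{1-t}=\sum_l\lambda_lc^{v,l},\qquad S=\{l:\lambda_l\neq0\}.$$
Coordinate $0$ shows that $\sum_l\lambda_l=1$. Where $u$ and $u'$ agree, $h$ equals $u$. Elsewhere $h$ equals $\pm(1+t)/(1-t)$, which is neither $1$ nor $-1$. In particular, $h_{v,y}=\sum_l\lambda_ly_l$ takes at most four values as $y$ varies. A linear form with $j$ nonzero coefficients takes at least $j+1$ values on the hypercube, so $|S|\leq3$. If $y$ is identically $\sigma$ on $\pi_{vw}(S)$, then $h_{w,y}=\sigma\sum_l\lambda_l=\sigma$, and therefore $u_{w,y}=\sigma$. This proves the claim.

Taking $u'=u$ and $t=-1$, we see that every $u\in\Omega_v\cap H_v$ is decodable.

For each $v\in V$ and $u\in\Omega_v$ we now create one test. If $u$ is decodable, it is the null test. Otherwise $u\notin H_v$. In that case the equations of the test express that
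$$x^v\in H_v+\mathbb Qu,$$
and $\varphi$ is a linear form in $x^v$ that vanishes on $H_v$ and equals 1 at $u$. The equations and the form are chosen to depend only on $u$ and the maps $\pi_{vw}$. Finally we double the length of the list by adding null tests. There are $|V|2^D$ tests in all.

If $x_0=1$ and the test of a nondecodable $u$ has outcome $t$, then $x^v-tu\in H_v$. The claim forces $t\in\{0,1\}$. Together with the added null tests, this gives (i).

If the labelling $\ell$ satisfies all edges, put $x_0=1$ and $x_{w,y}=y_{\ell(w)}$. Then $x^v=c^{v,\ell(v)}\in H_v$ for every $v$, which gives (ii).

For (iii), fix $x$ with $x_0=1$. For each $w\in W$ that is fixed in $x$ by some set of size at most 3, choose one such set $T_w$, and label $w$ by a random element of it. For each $v$ such that $x^v$ is decodable, with set $S_v$ say, label $v$ by a random element of $S_v$. Label the other nodes arbitrarily.

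If $x^v$ is decodable and $w$ is a neighbour of $v$, then $\pi_{vw}(S_v)$ and $T_w$ both fix $w$, so they intersect. The edge $vw$ is therefore satisfied with probability at least $1/9$. In a no-instance it follows that $x^v$ is decodable for at most half of the $v\in V$. For every other $v$, the test of the pair $(v,x^v)$ has outcome 1. Thus (iii) holds with $\gamma=2^{-D-1}$. □

**Theorem 11.** *There is a constant $\delta>0$ such that, given a homogeneous system of strict inequalities in bipolar variables, it is NP-hard to distinguish whether all of them or at most a fraction $1/2-\delta$ of them can be satisfied. This holds for systems of bounded arity with bounded integer coefficients. In particular, homogeneous* Bip Max FLS$^{>}$ *cannot be approximated within $2+\delta$ unless* P = NP.

**Proof.** Take the tests of Lemma 10 and put $N=\lceil2/\gamma^2\rceil$. Consider any ordered $(N+1)$-tuple of tests, with repetitions allowed, and let $\varphi_0,\dots,\varphi_N$ be their forms. Let $\mathcal E$ consist of the equations of all these tests together with
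$$\varphi_0(x)=\varphi_1(x)+\dots+\varphi_N(x). \tag{7}$$
Write $\mathcal E$ as $E_1(x)=\dots=E_m(x)=0$ with integer coefficients, and put
$$A(x)=x_0-\varphi_0(x).$$

We combine $\mathcal E$ and $A$ by a device also used by Potechin [18, Proposition 4.4]. Choose an integer $M$ that exceeds $|A|$ and all the $|E_j|$ on the hypercube, and let $\Lambda=\sum_{j=1}^mM^jE_j$. For bipolar $x$, we have $\Lambda(x)=0$ if $x$ satisfies $\mathcal E$, and $|\Lambda(x)|\geq M$ otherwise.

For each tuple, the system contains the two inequalities
$$A(x)+\Lambda(x)>0,\qquad A(x)-\Lambda(x)>0, \tag{8}$$
with denominators cleared. Since $N$ is a constant and the tests come from a finite set, the system has polynomial size, bounded arity and bounded coefficients.

If $x$ violates $\mathcal E$, exactly one of the inequalities (8) holds. If $x$ satisfies $\mathcal E$, both hold when $A(x)>0$, and neither holds when $A(x)\leq0$.

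For a yes-instance, the vector of Lemma 10(ii) satisfies every $\mathcal E$ with $A(x)=1$. It therefore satisfies the whole system.

For a no-instance, consider first an $x$ with $x_0=1$. Let $\alpha\geq1/2$ and $\beta\geq\gamma$ be the fractions of tests with outcomes 0 and 1. By Lemma 10(i) and (7), $x$ can satisfy $\mathcal E$ in only two ways.

- All outcomes are 0, so that $A(x)=1$. This happens for a fraction $\alpha^{N+1}$ of the tuples.
- Test $0$ and exactly one other test have outcome 1, and the rest have outcome 0, so that $A(x)=0$. This happens for a fraction $N\beta^2\alpha^{N-1}$ of the tuples.

Since $N\beta^2\geq2$, the fraction of satisfied inequalities is
$$\frac12+\frac{\alpha^{N-1}}2\big(\alpha^2-N\beta^2\big)\leq\frac12-2^{-N}.$$

Every other bipolar vector has the form $-x$ with $x_0=1$. It satisfies the same systems $\mathcal E$ as $x$, and for each of them $A(-x)\leq0$. Hence it satisfies no more inequalities than $x$ does. The theorem follows with $\delta=2^{-N}$. □

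For comparison, the ratio 2 is optimal for homogeneous nonstrict inequalities unless P = NP. This follows by a routine amplification, similar to those in [1]. For every $j$-tuple of nodes $v\in V$, combine the equations $x^v\in H_v$ into one form $\Lambda$ as above, and include $\Lambda\geq0$ and $-\Lambda\geq0$. A yes-instance gives a feasible system. In a no-instance, any bipolar $x$ has $x^v\in H_v$ for at most half of the nodes, so it satisfies at most a fraction $1/2+2^{-j-1}$ of the inequalities.

## 5. Conclusions

Table 1 shows what is now known about the three constants in Section 5 of [1].

**Table 1.** Performance ratios for rational coefficients. The last column assumes P $\neq$ NP, and holds for every $\varepsilon>0$ and some $\delta>0$.

| Problem | Ratio in [1] | Attainable | Not attainable |
|---|---|---|---|
| Bin or Bip Max FLS$^{\neq}$ | 2 | $8/5$ (Theorem 8) | $8/5-\varepsilon$ [13] |
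| Homogeneous Bip Max FLS$^{\geq}$ | 2 | 2 [1] | $2-\varepsilon$ |
| Homogeneous Bip Max FLS$^{>}$ | 4 | $16/5$ (Corollary 9) | $2+\delta$ (Theorem 11) |

Arbitrary disequalities in two-valued variables are exactly as hard to approximate as the single predicate Not-Two. Strict and nonstrict inequalities share the ratio 2 for real variables. For homogeneous systems in bipolar variables their optimal ratios differ, unless P = NP.

The optimal ratio for homogeneous strict inequalities remains open. Our $\delta$ is extremely small, and Corollary 9 ignores the direction of the inequalities until its last step, so we expect that neither bound is sharp.

Disequalities over $GF(3)$ are also open. Proposition 3 still holds there, but Lemma 6 and Case 4 of Proposition 7 use $3\neq0$. Over $GF(2)$, with binary variables, the optimal ratio is 2 by Theorem 1. Finally, one may ask for the optimal ratio for disequalities when the variables range over three or more values.
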